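# The Optimal High-Probability Cost of Collaborative Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted collaborative bandit model, each of $M$ agents looks for the arm that maximizes her own weighted average of all agents' mean rewards. Réda, Vakili and Kaufmann showed that $32\,\widetilde T^\star_W(\mu)\log_2(8/\Delta'_{\min})\log(1/\delta)$ samples suffice with probability $1-\delta$, up to lower-order terms. Here $\widetilde T^\star_W(\mu)$ is the complexity of the instance and $\Delta'_{\min}$ is its smallest gap. We determine the best factor that can replace $32\log_2(8/\Delta'_{\min})$ in this guarantee. It is exactly $8$, for every weight matrix and every number of arms. Any constant above $8$ is attained with a number of communication rounds that depends on neither $\delta$ nor $M$. The constant $64$ is attained within the original communication budget, and we show that this budget has the optimal order.

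## 1 Introduction

When several learners face related decisions, each may need data that only the others can collect. The weighted collaborative bandit model of Réda et al. (2022), which extends the personalized federated bandits of Shi et al. (2021), describes this situation.

There are $M$ agents and $K\ge2$ arms. Agent $n$ can draw independent $1$-sub-Gaussian rewards from arm $k$, with unknown mean $\mu_{k,n}\in[0,1]$. A known matrix $W=(w_{n,m})$, with nonnegative entries and columns summing to one, defines the *mixed means*
$$\mu'_{k,m}:=\sum_n w_{n,m}\,\mu_{k,n}.$$
Agent $m$ must find $k^\star_m:=\arg\max_k\mu'_{k,m}$, which is assumed unique. The agents exchange information through a server.

The main result of Réda et al. (2022, Theorem 2) concerns their algorithm W-CPE-BAI. With probability $1-\delta$, it finds all optimal arms within $\lceil\log_2(8/\Delta'_{\min})\rceil$ communication rounds, using at most
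$$32\,\widetilde T^\star_W(\mu)\log_2(8/\Delta'_{\min})\log(1/\delta)+o(\log(1/\delta))\tag{1}$$
samples. They suggest that the logarithmic factor may be the cost of working in phases. This paper finds the optimal form of (1).

**Related work.** To our knowledge, (1) is the best guarantee of its kind for this model. Shidani and Vakili (2024) later obtained order-optimal regret, but left (1) unchanged. A similar logarithmic factor appears in high-probability bounds for linear and kernel bandits (Fiez et al., 2019; Katz-Samuels et al., 2020; Du et al., 2021).

More is known about the *expected* cost. Its exact asymptotic constant is attained for standard and linear bandits (Garivier and Kaufmann, 2016; Degenne et al., 2020), even with three batches on average for a single agent (Jin et al., 2024). Tuynman and Degenne (2025) study batched algorithms for general tasks, and Chen et al. (2022) study a different federated model. These bounds do not give the $(1-\delta)$-quantile of the cost, which is what (1) controls. Balagopalan et al. (2025) compare the two criteria.

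For one agent, successive elimination (Even-Dar et al., 2006) with pairwise confidence intervals already gives the constant $8$. The difficulty for general $W$ is that each sample serves several agents, and the best way to share samples depends on all the unknown gaps.

**Contributions.**

- For every $W$ and $K$, no algorithm can replace the factor $32\log_2(8/\Delta'_{\min})$ by a constant below $8$ (Theorem 1).
- A new phased algorithm attains $8$ (Theorem 2). This is our main result.
- An elimination variant attains $16\gamma$ in about $2\log_\gamma(1/\Delta'_{\min})$ rounds, for any $\gamma>1$ (Theorem 3). This trade-off is tight for large $\gamma$ (Theorem 4).

**Notation.** The gaps are $\Delta'_{k,m}:=\mu'_{k^\star_m,m}-\mu'_{k,m}$ for $k\ne k_m^\star$, and $\Delta'_{k_m^\star,m}:=\min_{k\ne k_m^\star}\Delta'_{k,m}$. They lie in $(0,1]$. For an *allocation* $t\in\mathbb R_+^{K\times M}$, let $|t|:=\sum_{k,n}t_{k,n}$ and $|t_k|:=\sum_nt_{k,n}$. The complexity term of Réda et al. is
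$$\widetilde T^\star_W(\mu):=\min\big\{|t|:\ \Omega_{k,m}(t)\le\Delta'_{k,m}\ \ \forall k,m\big\},\qquad \Omega^2_{k,m}(t):=2\sum_n\frac{w_{n,m}^2}{t_{k,n}}.\tag{2}$$
We abbreviate it to $\widetilde T$ and write $L:=\log(1/\delta)$. An agent whose row of $W$ is zero never samples in our algorithms, and is left out of their allocations.

## 2 Collaborative Best-Arm Identification

An algorithm proceeds in phases. During a phase, each agent samples on the basis of the shared history and her own observations. Once all agents are idle, a communication round takes place. The server then starts a new phase, or stops and outputs arms $(\hat k_m)_m$. The exploration cost $\mathrm{Exp}$ is the total number of samples, and the communication cost $\mathrm{Com}$ is the number of rounds.

**Definition 1.** An algorithm with input $\delta$ is *$C$-efficient* if, for every instance, every $c>C$ and all small enough $\delta$,
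$$\mathbb P_\mu\big(\hat k_m=k^\star_m\ \text{for all } m,\ \text{and } \mathrm{Exp}\le c\,\widetilde T L\big)\ge1-\delta.$$

We look for the smallest possible $C$.

## 3 Lower Bound

**Theorem 1.** *For every $W$ and $K\ge2$, no algorithm is $C$-efficient with $C<8$. This holds even for unit-variance Gaussian rewards and unrestricted communication.*

The proof, in Appendix A, uses the midpoint argument of classical sequential testing (Kiefer and Weiss, 1957; Hoeffding, 1960). For comparison, the lower bound of Réda et al. on the expected cost has a constant between $\widetilde T$ and $2\widetilde T$.

**Building an allocation online.** W-CPE-BAI solves (2) anew in each phase, and its analysis pays for every solution. We instead grow a single allocation, in the spirit of online primal-dual covering (Buchbinder and Naor, 2009; Buchbinder et al., 2014).

**Definition 2.** Let $m$ be an agent, $\beta\in\mathbb R_+^K$ a weight vector and $D>0$ a target. The operation $\mathrm{Raise}(m,\beta,D)$ moves the current allocation $t$ along
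$$t_{a,n}(p)=\sqrt{t_{a,n}^2+4p\,\beta_aw_{n,m}^2},\qquad p\ge0,$$
and stops at the first $p$ for which $\sum_a\beta_a\Omega_{a,m}^2(t(p))\le D$.

Along a raise,
$$\frac{d|t|}{dp}=\sum_a\beta_a\Omega^2_{a,m}(t).\tag{3}$$
We write $\int\cdots dp$ for integration over successive raises, each with its own $m$ and $\beta$.

**Lemma 1.** *If $t$ is obtained from $t^\circ$ by finitely many raises, then*
$$(|t|-|t^\circ|)^2\le2\widetilde T\,Q,\qquad\text{where } Q:=\int\sum_a\beta_a(\Delta'_{a,m})^2\,dp.$$

*Proof.* Let $t^\star$ attain (2). Coordinatewise, $t-t^\circ\le\sqrt{t^2-(t^\circ)^2}$. By Cauchy–Schwarz,
$$(|t|-|t^\circ|)^2\le|t^\star|\sum_{a,n}\frac{t_{a,n}^2-(t^\circ_{a,n})^2}{t^\star_{a,n}}=2\widetilde T\int\sum_a\beta_a\Omega^2_{a,m}(t^\star)\,dp\le2\widetilde TQ.\qquad\square$$

To reach the constant $8$, it is therefore enough to choose raises with $Q\le(4+o(1))|t|$.

## 4 An Optimal Algorithm for Best Arm Identification

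The server builds allocations $0=t(0)\le t(1)\le\cdots$, with increments $d(r):=t(r)-t(r-1)$. Let $\Lambda:=(\sqrt L+2KM)^2$. In phase $r$, agent $n$ draws $\lceil(\Lambda+r^2)d_{a,n}(r)\rceil$ new samples of arm $a$ and reports their average $\bar X_{a,n}(r)$. After $R$ phases,
$$\mathrm{Exp}\le(\Lambda+R^2)\,|t(R)|+KMR.\tag{4}$$

The *energy* of a candidate $\lambda\in\mathbb R^{K\times M}$ is
$$E_r(\lambda):=\frac12\sum_{r'\le r}\sum_{a,n}d_{a,n}(r')\big(\bar X_{a,n}(r')-\lambda_{a,n}\big)^2.$$
Its minimizer $\hat\mu(r)$ is the $d$-weighted average of the reports. We split $E_r(\mu)$ by arm and by the sign of the noise:
$$e_a^\pm(r):=\frac12\sum_{r'\le r}\sum_nd_{a,n}(r')\big(\bar X_{a,n}(r')-\mu_{a,n}\big)_\pm^2.$$

**Lemma 2.** *The event $\mathcal E:=\{E_r(\mu)<1\text{ for all }r\}$ has probability at least $1-\delta$. Moreover, for all $a,m,r$,*
$$-\Omega_{a,m}(t(r))\sqrt{e_a^-(r)}\ \le\ \hat\mu'_{a,m}(r)-\mu'_{a,m}\ \le\ \Omega_{a,m}(t(r))\sqrt{e_a^+(r)}.\tag{5}$$

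After each phase, the server selects up to three arms per agent.

**Definition 3.** Fix $m$ and $r$, and write $\hat\mu'_a=\hat\mu'_{a,m}(r)$ and $\Omega_a=\Omega_{a,m}(t(r))$.

- The *leader* $k$ maximizes $\hat\mu'_a$.
- The *challenger* $l\ne k$ minimizes $(\hat\mu'_k-\hat\mu'_l)^2/(\Omega_k^2+\Omega_l^2)$.
- The *outsider* $i\notin\{k,l\}$ maximizes $\hat\mu'_i+\Omega_i$.

Set
$$V:=\Omega_k^2+\Omega_l^2,\qquad u:=(\hat\mu'_i+\Omega_i-\hat\mu'_k)_+,\qquad\rho:=\Big(8-\frac{4V}{u^2}\Big)_+,$$
$$G_m(r):=E_r(\hat\mu(r))+\frac{(\hat\mu'_k-\hat\mu'_l)^2}{V},\qquad D_m(r):=V+\rho\,\Omega_i^2.$$
We take $\rho=0$ if $u=0$ or $K=2$. Finally, $G(r):=\min_mG_m(r)$.

The leader and challenger are those of top-two algorithms (Russo, 2016), which Jourdan and Degenne (2023) combine with optimism. The quantity $G_m$ is the likelihood ratio statistic of Garivier and Kaufmann (2016) plus the residual energy. Adding the residual makes it monotone.

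**Lemma 3.** *$G_m(r)$ is the minimum of $E_r(\lambda)$ over all $\lambda$ under which agent $m$ has at least two best arms. In particular, it is nondecreasing in $r$. Some minimizer satisfies $\lambda'_{k,m}=\lambda'_{l,m}$ and equals $\hat\mu(r)$ on the other arms. If $k\ne k_m^\star$, then $G_m(r)\le E_r(\mu)$.*

> **Algorithm 1: Weighted Collaborative Primal-Dual Exploration (W-CPD)**
>
> **Input:** $\delta$, $W$, and a step $\eta\in\{1/2,1/3,\dots\}$.
>
> Set $t(1)\gets\eta\,\tau$, where $\tau$ solves (2) with all gaps equal to $1$.
>
> For $r=1,2,\dots$:
>
> 1. *(Agents)* Run phase $r$ and report the averages.
> 2. *(Server)* Compute the quantities of Definition 3. If $G(r)\ge1$, stop and output the leaders.
> 3. *(Server)* Start from $t(r)$. For each agent $m$ with $\lfloor G_m(r)/\eta\rfloor=\lfloor G(r)/\eta\rfloor$, in turn, apply $\mathrm{Raise}(m,\beta,(1-\eta)D_m(r))$ with $\beta_k=\beta_l=1$, $\beta_i=\rho$ and all other weights zero. Call the result $t(r+1)$.

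We call step 3 *update $r$*, and say that the agents it selects are *served*. The weight $\rho$ is chosen so that the following inequality holds whichever arm is optimal.

**Lemma 4.** *Suppose that $\mathcal E$ holds and $m$ is served at update $r$. Let $e:=\sum_ae_a^-(r)$ and $f:=e_k^+(r)+e_l^+(r)$. For an allocation $t$, let $V_t:=\Omega^2_{k,m}(t)+\Omega^2_{l,m}(t)$ and*
$$H(G,t):=2V_t(G+e+f)+\rho\Big[2\Omega^2_{i,m}(t)\big(1+G+e_i^+(r)\big)-V_t\big(1-e-\tfrac35f\big)\Big].$$
*Then $D_m(r)\ge(\Delta'_{\min})^2/4$, and*
$$\sum_a\beta_a(\Delta'_{a,m})^2\le H\big(G_m(r),t(r)\big)+(\mu'_{k,m}-\mu'_{l,m})^2+\rho\big(\mu'_{i,m}-\hat\mu'_{i,m}(r)\big)^2.\tag{6}$$

Lemmas 2 and 3 are proved in Appendix C, and Lemma 4 in Appendix B. We can now state the main result.

**Theorem 2.** *On $\mathcal E$, hence with probability at least $1-\delta$, W-CPD outputs the optimal arm of every agent within*
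$$\bar R:=1+\frac{6K}{\eta^2}\log\Big(1+\frac{32}{\eta(\Delta'_{\min})^2}\Big)$$
*communication rounds. For every $\varepsilon\in(0,1)$ there is $\eta_\varepsilon>0$, depending only on $\varepsilon$, such that if $\eta\le\eta_\varepsilon$ then, on the same event,*
$$\mathrm{Exp}\le(8+\varepsilon)\,\widetilde T^\star_W(\mu)\Big[\big(\sqrt{\log(1/\delta)}+2KM\big)^2+\bar R^2\Big]+KM\bar R.$$
*In particular, if $\eta\to0$ slowly with $\delta$, say with $1/\eta$ of order $\log\log(1/\delta)$, then*
$$\mathrm{Exp}\le8\,\widetilde T^\star_W(\mu)\log(1/\delta)+o(\log(1/\delta)).$$

**Proof sketch.** The full proof is in Appendix B. We build a potential that depends on the allocation and on the energies $(G,e_a^+,e_a^-)$, and that never exceeds $4|t|$.

- Growth of the allocation increases the potential at rate about $H$, which pays for the first term of (6).
- The other two terms measure how far $\mu$ is from the tied candidate $\lambda$ of Lemma 3. Recent observations cannot be close to both, so $G$ or $E_r(\mu)$ must have grown. The resulting increase of the potential pays for these terms.

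This gives $Q\le(4+o(1))|t|$, and Lemma 1 concludes.

**Discussion.** By Theorems 1 and 2, the smallest $C$ in Definition 1 is $8$ for all $W$ and $K$. This optimality is uniform over instances, and a particular instance may admit a smaller constant. Our proof gives $1/\eta_\varepsilon=\exp(\mathrm{poly}(1/\varepsilon))$, so the exact constant is of theoretical interest. For fixed $\eta$ the remainder is of order $\sqrt{\log(1/\delta)}$, and we have not tried to optimize it.

**On the communication cost.** Lemma 1 also yields a simpler algorithm with few rounds. Fix $\gamma>1$, and start from $t=0$ and active sets $B_m=[K]$. For $r=1,2,\dots$:

1. For each $m$ with $|B_m|>1$ and each $k\in B_m$, apply $\mathrm{Raise}(m,\beta,\gamma^{-r}/8)$, where $\beta$ is the indicator of arm $k$.
2. Run phase $r$ with the resulting allocation $t(r)$.
3. Remove $k$ from $B_m$ if $\max_{a\in B_m}\hat\mu'_{a,m}(r)-\hat\mu'_{k,m}(r)\ge\gamma^{-r/2}/2$. Stop when every $B_m$ is a singleton.

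**Theorem 3.** *On $\mathcal E$, this algorithm finds all optimal arms within $R_\gamma:=\max\{1,\lceil2\log_\gamma(1/\Delta'_{\min})\rceil\}$ rounds, and*
$$\mathrm{Exp}\le16\gamma\,\widetilde T^\star_W(\mu)(\Lambda+R_\gamma^2)+KMR_\gamma.$$

The proof is in Appendix C. For $\gamma=4$ the leading factor is $64$, whereas the factor in (1) is at least $96$ and is unbounded. The round bound $\max\{1,\lceil\log_2(1/\Delta'_{\min})\rceil\}$ is also smaller than that of W-CPE-BAI.

## 5 Communication Lower Bound

In the batched single-agent problem, a constant number of rounds suffices to optimize the expected cost as $\delta\to0$ (Jin et al., 2024). For a guarantee of type (1), a number of rounds independent of the gaps is impossible once some agent mixes two sources.

**Theorem 4.** *Suppose that some column of $W$ has at least two nonzero entries. There are constants $c_W>1$ and $c_{W,K}$ with the following property. For every small enough $\Delta>0$, there is a Gaussian instance with $\Delta'_{\min}=\Delta$ on which every $C$-efficient algorithm satisfies*
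$$\mathbb P\Big(\mathrm{Com}\ge\frac{2\log(1/\Delta)}{\log(c_WC)}-c_{W,K}\Big)\longrightarrow1\qquad\text{as }\delta\to0.$$

For $C>16$, Theorem 3 uses at most $2\log(1/\Delta)/\log(C/16)+1$ rounds. The two coefficients of $\log(1/\Delta)$ are therefore equivalent as $C$ grows.

The proof, in Appendix A, shows that the sample count grows at most geometrically from one round to the next. This idea appears in other models in Tao et al. (2019), Chen et al. (2022) and Tuynman and Degenne (2025).

## 6 Conclusion

The optimal constant in the high-probability guarantee for weighted collaborative best arm identification is $8$, and working in phases does not force a factor that depends on the gaps. Two questions remain open. Can the constant $8$ be reached with a number of rounds independent of $K$? Can $8\widetilde T^\star_W(\mu)$ be replaced by $4T^\star_W(\mu)$, where $T^\star_W(\mu)\in[\widetilde T,2\widetilde T]$ is the unrelaxed complexity of Réda et al.?

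## References

- K. Balagopalan, T. N. Nguyen, Y. Zhao, K.-S. Jun. Fixing the loose brake: exponential-tailed stopping time in best arm identification. ICML, 2025.
- N. Buchbinder, S. Chen, A. Gupta, V. Nagarajan, J. Naor. Online packing and covering framework with convex objectives. arXiv:1412.8347, 2014.
- N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. Math. Oper. Res., 2009.
- Z. Chen, P. N. Karthik, V. Y. F. Tan, Y. M. Chee. Federated best arm identification with heterogeneous clients. arXiv:2210.07780, 2022.
- R. Degenne, P. Ménard, X. Shang, M. Valko. Gamification of pure exploration for linear bandits. ICML, 2020.
- Y. Du, W. Chen, Y. Kuroki, L. Huang. Collaborative pure exploration in kernel bandit. Preprint, 2021.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
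- T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.
- A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
- W. Hoeffding. Lower bounds for the expected sample size and the average risk of a sequential procedure. Ann. Math. Statist., 1960.
- T. Jin, Y. Yang, J. Tang, X. Xiao, P. Xu. Optimal batched best arm identification. NeurIPS, 2024.
- M. Jourdan, R. Degenne. Non-asymptotic analysis of a UCB-based top two algorithm. NeurIPS, 2023.
- J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS, 2020.
- J. Kiefer, L. Weiss. Some properties of generalized sequential probability ratio tests. Ann. Math. Statist., 1957.
- C. Réda, S. Vakili, E. Kaufmann. Near-optimal collaborative learning in bandits. NeurIPS, 2022. arXiv:2206.00121.
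- D. Russo. Simple Bayesian algorithms for best arm identification. COLT, 2016.
- C. Shi, C. Shen, J. Yang. Federated multi-armed bandits with personalization. AISTATS, 2021.
- A. Shidani, S. Vakili. Optimal regret bounds for collaborative learning in bandits. ALT, 2024.
- C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction. FOCS, 2019.
- A. Tuynman, R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.

## A Proof of the Lower Bounds

All rewards in this appendix are Gaussian with variance one, and limits are taken as $\delta\to0$.

**Lemma 5.** *Let $\|\nu-\lambda\|_\infty\le x$ and $cx^2<2$. Let the event $A$ be determined at a bounded stopping time by which at most $cL$ samples have been drawn from entries where $\nu$ and $\lambda$ differ. If $\mathbb P_\lambda(A)\le\delta$ for small $\delta$, then $\mathbb P_\nu(A)\to0$.*

*Proof.* Under $\nu$, the stopped log-likelihood ratio $\ell$ is a drift of at most $cx^2L/2$ plus a martingale of variance at most $cx^2L$. Fix $c'\in(cx^2/2,1)$. Then $\mathbb P_\nu(A)\le\exp(c'L)\,\delta+\mathbb P_\nu(\ell>c'L)$. The first term is $\delta^{1-c'}$, and the second vanishes by Chebyshev's inequality. $\square$

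**The instances.** Fix a column $w=w_{\cdot,m_0}$. Distinct columns are not proportional, since they sum to one. So there is $v\perp w$ with $\|v\|_\infty\le1/8$ that is orthogonal to no column different from $w$. For $\Delta$ near zero, of either sign, define
$$\mu^\Delta_{1,n}=\tfrac12+v_n+\tfrac\Delta2,\qquad\mu^\Delta_{2,n}=\tfrac12-\tfrac\Delta2,\qquad\mu^\Delta_{a,n}=0\quad(a\ge3).$$

Let $\lambda$ be any instance close enough to $\mu^0$, and let $g:=|\lambda'_{1,m_0}-\lambda'_{2,m_0}|>0$. For agents with column $w$, arms 1 and 2 have gap $g$. All other gaps exceed a positive constant. Allocating $2w_n/g^2$ to the entries $(1,n)$ and $(2,n)$, plus a constant to every entry, gives
$$\widetilde T^\star_W(\lambda)\le4/g^2+B,\tag{7}$$
where $B$ depends only on $W$ and $K$.

### A.1 Exploration cost: proof of Theorem 1

Suppose that an algorithm is $C$-efficient with $C<8$. By (7), for small $\Delta>0$ there is $c$ with $C\widetilde T^\star_W(\mu^\Delta)<c<32/\Delta^2$. Let $\nu:=\mu^{\Delta/2}$.

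Lemma 5 with $\lambda=\mu^\Delta$ and $x=\Delta/4$ gives $\mathbb P_\nu(\mathrm{Exp}>cL)\to0$.

Now take $\zeta>0$ so small that $c(\Delta/4+\zeta/2)^2<2$. Under $\mu^{-\zeta}$, the best arm of $m_0$ is arm 2. Lemma 5 with $\lambda=\mu^{-\zeta}$ gives $\mathbb P_\nu(\mathrm{Exp}\le cL,\ \hat k_{m_0}=1)\to0$.

Hence $\mathbb P_\nu(\hat k_{m_0}=1)\to0$. This is a contradiction, because arm 1 is optimal for $m_0$ under $\nu$. $\square$

### A.2 Communication cost: proof of Theorem 4

Choose $w$ with two nonzero entries, and split the agents into two groups, each of $w$-weight at least some $\omega>0$. Fix $x_0>0$ such that $Bx_0^2\le1$ and (7) holds within sup-distance $2x_0$ of $\mu^0$. Let $\nu:=\mu^\Delta$ with $\Delta\le x_0$ small, and set $c_r:=x_0^{-2}(12C/\omega^2)^r$. Since $C\ge8$, this sequence increases.

Let $N_r$ be the number of samples in the first $r$ phases. We show by induction that $\mathbb P_\nu(N_r>c_rL)\to0$. This is trivial for $r=0$.

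Fix one group. Let $A$ be the event that $N_r\le c_rL$ and that this group draws more than $c_{r+1}L/2$ samples in the first $r+1$ phases. Obtain $\lambda$ from $\nu$ by adding $x:=c_r^{-1/2}$ to the mean of arm 1 for every agent of the *other* group. By (7), $\widetilde T^\star_W(\lambda)\le5c_r/\omega^2$. Since $c_{r+1}/2=6Cc_r/\omega^2$, efficiency gives $\mathbb P_\lambda(A)\le\delta$ for small $\delta$.

The event $A$ is determined without the other group's observations in phase $r+1$. It therefore involves at most $c_rL$ samples from modified entries, and Lemma 5 gives $\mathbb P_\nu(A)\to0$. A union bound over the two groups completes the induction.

Finally, apply Lemma 5 with $\lambda=\mu^{-\Delta}$ to the event $\{\mathrm{Exp}\le L/\Delta^2,\ \hat k_{m_0}=1\}$. Together with correctness under $\nu$, it gives $\mathbb P_\nu(\mathrm{Exp}\le L/\Delta^2)\to0$. So whenever $c_r\le\Delta^{-2}$, more than $r$ phases are used with probability tending to one. This is the claim with $c_W=12/\omega^2$. $\square$

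## B Proof of Theorem 2

We work on $\mathcal E$ throughout.

### B.1 Proof of Lemma 4

Drop the indices $m$ and $r$, and write $G=G_m(r)$, which is below $1$ for a served agent. By homogeneity we may rescale means and widths so that $V=1$. Then $0\le\hat\mu'_k-\hat\mu'_l\le\sqrt G$. Put
$$y:=u^2,\qquad\theta:=(\mu'_{k^\star}-\hat\mu'_k)_+,\qquad s:=\tfrac12(\sqrt G+\sqrt f).$$
Inequality (6) reads $P_1+\rho P_2\ge0$, where
$$P_1:=(\mu'_k-\mu'_l)^2+2(G+e+f)-(\Delta'_k)^2-(\Delta'_l)^2,$$
$$P_2:=(\mu'_i-\hat\mu'_i)^2+2\Omega_i^2(1+G+e_i^+)-\big(1-e-\tfrac35f\big)-(\Delta'_i)^2.$$

**Bounds on $P_1$.** If $k^\star\in\{k,l\}$, then by (5) and Cauchy–Schwarz, both $\Delta'_k$ and $\Delta'_l$ are at most $|\mu'_k-\mu'_l|\le\sqrt G+\sqrt{e+f}$. Hence
$$\theta\le\sqrt e,\qquad P_1\ge\big(\sqrt G-\sqrt{e+f}\big)^2.\tag{8}$$

If $k^\star\notin\{k,l\}$, then $\hat\mu'_{k^\star}\le\hat\mu'_k$ and $e\le1$ give
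$$\mu'_{k^\star}-\hat\mu'_k\le\sqrt e\,\big(\Omega_{k^\star}+\hat\mu'_{k^\star}-\hat\mu'_k\big)\le u\sqrt e.$$
By (5), $\frac12(\Delta'_k+\Delta'_l)\le\theta+s$. Also $(\Delta'_k)^2+(\Delta'_l)^2-(\mu'_k-\mu'_l)^2=2\Delta'_k\Delta'_l$ and $G+f\ge2s^2$. Hence
$$\theta^2\le ye,\qquad P_1\ge2e+4s^2-2(\theta+s)^2=2e-4\theta^2+2(\theta-s)^2.\tag{9}$$

In both cases $\Delta'_{\min}\le2\max(1,u)$. We have $D_m\ge\max(1,y)$, because $\Omega_i\ge u$, and $\rho\ge4$ when $y\ge1$. This proves the first claim of the lemma.

If $\rho=0$, then $K=2$ or $y\le\frac12$, and (8) or (9) gives $P_1\ge0$. From now on, $y>\frac12$ and $\rho=8-4/y$.

**A bound on $P_2$ when $i\ne k^\star$.** Let $g:=\hat\mu'_k-\hat\mu'_i\ge0$, so that $\Omega_i=u+g$. Let $\xi:=(\hat\mu'_i-\mu'_i)_+$, so that $\xi^2\le\Omega_i^2e_i^+$. Then
$$(\Delta'_i)^2\le(\theta+g+\xi)^2\le\tfrac32(\theta+g)^2+3\xi^2.$$
Substituting, and then minimizing over $g\ge0$, we get
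$$\begin{aligned}P_2&\ge2yG-1+e+2(u+g)^2-\tfrac32(\theta+g)^2\\&\ge2yG+(2y-1)+e-\tfrac32\theta^2-\tfrac12(3\theta-4u)_+^2.\end{aligned}\tag{10}$$

**Case 1: $k^\star\notin\{k,l,i\}$.** Here $\theta\le u$. Using $2y-1\ge(2y-1)e$ in (10) gives $P_2\ge ye/2$. By (9), $P_1\ge(2-4y)e=-\rho ye/2$. So $P_1+\rho P_2\ge0$.

**Case 2: $k^\star\in\{k,l\}$.** By (8), $(3\theta-4u)_+\le(3-2\sqrt2)\sqrt e$. The last term of (10) is then at most $e/10$ in absolute value, and
$$P_2\ge2yG-\big(\tfrac85-2y\big)e.$$
Write $\sqrt{e+f}=(\sqrt{e+f}-\sqrt G)+\sqrt G$. Cauchy–Schwarz and (8) give
$$e\le\Big(\rho+\frac1{2y}\Big)\Big(\frac{P_1}\rho+2yG\Big).$$
Moreover,
$$\big(\tfrac85-2y\big)\Big(\rho+\frac1{2y}\Big)=19.8-16y-\frac{5.6}y\le19.8-2\sqrt{89.6}<1.$$
Hence $(\frac85-2y)e\le P_1/\rho+2yG$, which gives $P_2\ge-P_1/\rho$.

**Case 3: $k^\star=i$.** Now $\Delta'_i\le\min(\Delta'_k,\Delta'_l)\le\theta+s$ and $(\mu'_i-\hat\mu'_i)^2\ge\theta^2$. Using $\Omega_i^2\ge y$ and $2y-1\ge(2y-1)(e+f)$,
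$$P_2\ge\theta^2+2ye+(2y-1)(G+f)+\big(G+\tfrac35f\big)-(\theta+s)^2.$$
We have $ye\ge\theta^2$, $G+f\ge2s^2$, $G+\frac35f\ge\frac32s^2$ and $4y-2\ge\rho/4$. With $x:=\theta-s$, it follows that
$$P_2\ge3\theta^2+\big(\tfrac32+\tfrac\rho4\big)s^2-(\theta+s)^2=\tfrac12\theta^2+sx+\tfrac32x^2+\tfrac\rho4s^2.$$
By (9), $P_1\ge2x^2-\frac\rho2\theta^2$. Therefore $P_1+\rho P_2\ge(x+\rho s/2)^2\ge0$. $\square$

### B.2 Correctness and number of rounds

When the algorithm stops, $G_m(r)\ge1>E_r(\mu)$ for all $m$. By Lemma 3, every leader is optimal.

Suppose that $m$ is served at update $r$. The sum $\sum_a\beta_a\Omega_{a,m}^2$ then falls by at least $\eta D_m(r)$. It has at most three terms, and $\beta_a\le8$. So for some arm $a$, $\Omega^2_{a,m}$ falls by at least
$$\frac\eta3\max\Big\{\Omega^2_{a,m},\frac{D_m(r)}8\Big\}\ge\frac\eta6\Big(\Omega^2_{a,m}+\frac{(\Delta'_{\min})^2}{32}\Big),$$
where we used Lemma 4. Widths never increase, and $\Omega^2_{a,m}(t(1))\le1/\eta$. So each agent is served at most $\eta(\bar R-1)$ times.

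The level $\lfloor G(r)/\eta\rfloor$ is nondecreasing and takes at most $1/\eta$ values before stopping. Since $G_m$ is monotone, an agent served at the last update of a level was served at every update of that level. The number $R$ of phases is therefore at most $\bar R$.

### B.3 The potential

Let $S:=|t(R)|$ and $S_1:=|t(1)|$. Since the gaps are at most one, $S_1\le\eta\widetilde T$. By (4), it remains to show that $S\le(8+\varepsilon)\widetilde T$. We may assume $R\ge2$. Let $Q$ be the quantity of Lemma 1 for the raises from $t(1)$ to $t(R)$.

For an allocation $t$, define
$$q_n:=\Big(2\sum_at_{a,n}^2\Big)^{1/2},\quad t_{-a,n}:=\Big(\sum_{a'\ne a}t_{a',n}^2\Big)^{1/2},\quad\sigma(t):=\sum_nq_n,\quad\sigma_a(t):=\sum_n(t_{a,n}+t_{-a,n}).$$
Since $t_{a,n}+t_{-a,n}\le q_n$, we have, for $a'\ne a$,
$$|t_a|+|t_{a'}|\le\sigma_a(t)\le\min\{\sigma(t),|t|\}.\tag{11}$$
The functions $\sigma$ and $\sigma_a$ are nondecreasing, and their increments are at most $\sqrt2$ times those of $|t|$.

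For a vector $z=(G,(e_a^+)_a,(e_a^-)_a)$, let
$$\Phi(z,t):=G|t|+\sum_a\big(e_a^-\sigma(t)+e_a^+\sigma_a(t)\big),\qquad\Psi(z,t):=2\big(|t|-\sigma(t)+\Phi(z,t)\big).$$
Write $z(r)$ for the value of $z$ after phase $r$. All its coordinates are nondecreasing in $r$.

**Lemma 6.** *Along any raise of update $r$,*
$$H\big(G_m(r),t(r)\big)\le\frac d{dp}\Psi(z(r),t)+16\eta\,\frac{d|t|}{dp}.$$

*Proof.* Dots denote derivatives in $p$. Let $b:=4\sum_nw_{n,m}^2/q_n$. Since $q_n\ge t_{k,n}+t_{l,n}$, we have $b\le V_t/2$. The derivative $\dot\Psi$ is linear in $\beta$, so we treat its two parts separately.

For unit weights on $k$ and $l$, we have $\frac d{dp}|t|=V_t$ and $\dot\sigma=2b$. For $a\in\{k,l\}$,
$$\dot\sigma_a=2\sum_nw_{n,m}^2\Big(\frac1{t_{a,n}}+\frac1{t_{-a,n}}\Big)\ge2b.$$
Thus $\dot\Psi\ge2(1+G(r))V_t-4b(1-e-f)\ge2V_t(G(r)+e+f)$.

For a unit weight on $i$, we have $\frac d{dp}|t|=\dot\sigma_i=\Omega^2_{i,m}(t)$ and $\dot\sigma=b$. For $a\in\{k,l\}$, $\dot\sigma_a\ge b/\sqrt2\ge\frac35b$. Thus
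$$\dot\Psi\ge2\Omega_{i,m}^2(t)(1+G(r)+e_i^+)-2b\big(1-e-\tfrac35f\big).$$
Since $2b\le V_t$, the two parts together give $\dot\Psi\ge H(G(r),t)$.

Now let $D:=D_m(r)$ and $D_t:=\sum_a\beta_a\Omega^2_{a,m}(t)$, which equals $d|t|/dp$ by (3). While the raise is moving, $D_t\ge(1-\eta)D$, so
$$0\le D-D_t\le\eta D\le2\eta D_t.\tag{12}$$
Finally, $G_m(r)-G(r)\le\eta$, and every width at $t$ is at most its value at $t(r)$. Therefore
$$H(G_m(r),t(r))-H(G(r),t)\le2\eta D+6(D-D_t)\le16\eta D_t.\qquad\square$$

### B.4 The growth of the energies

We now bound the integral of the last two terms of (6),
$$\Gamma:=\int\Big[(\mu'_{k,m}-\mu'_{l,m})^2+\rho\big(\mu'_{i,m}-\hat\mu'_{i,m}(r)\big)^2\Big]dp.$$
Let $N:=\lceil141/\varepsilon\rceil$ and $\kappa:=1/N$. We need a scale at which the allocation grows regularly. The next lemma, proved in Appendix C, provides it.

**Lemma 7.** *There is $h_0>0$, depending only on $N$, with the following property. Let $(\nu_c)$ be finitely many measures on $[0,1)$ of mass at most one, and let $(\pi_c)$ be a probability vector. Given $h$ with $1/h\in\mathbb N$, let $\nu_{c,j}$ be the mass of the cell $[(j-1)h,jh)$. Call a cell $j\in[1/h]$ bad for $c$ if*
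$$\nu_{c,j}>\kappa(\nu_{c,j-1}+\dots+\nu_{c,j-N})+\kappa^3h.$$
*Then for some $h\in[h_0,\kappa^2]$, the fractions $\phi_c$ of bad cells satisfy $\sum_c\pi_c\phi_c\le\kappa^5$.*

We set $\eta_\varepsilon:=\kappa^4h_0$ and assume $\eta\le\eta_\varepsilon$.

Give update $r<R$ the time $\Theta(r):=\frac12\|z(r)\|_1\in[0,1)$. For $c=(a,n)$, let $T_c:=t_c(R)$, and let $\nu_c$ put mass $(t_c(r+1)-t_c(r))/T_c$ at $\Theta(r)$ for each update $r$. Fix the $h$ given by Lemma 7 for $\pi_c=T_c/S$. It is used only in the analysis.

Let $t^j$ be the allocation after all updates of time less than $jh$. Thus $t^j=t(1)$ for $j\le0$, and $t^{1/h}=t(R)$. Interpolate $z$ linearly as a function of time, keep it constant outside $[\Theta(1),\Theta(R-1)]$, and let $z^j$ be its value at time $jh$. Then $z^j$ is nondecreasing, and $\|z^j-z^{j-1}\|_1\le2h$.

**Lemma 8.** $\displaystyle\Gamma\le2\kappa\sum_{j=1}^{1/h}\Phi(z^j-z^{j-N-1},t^j)+51\kappa S.$

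*Proof.* **Step 1: the energy of recent observations.** Consider a raise for agent $m$ at an update $r$ whose time lies in cell $j$. Let $\lambda$ be the minimizer given by Lemma 3. Let $r_0\le r$ be the first update of time at least $(j-N-1)h$, so that $t(r_0)=t^{j-N-1}$. Define
$$\bar E:=E_r-E_{r_0}+\kappa hE_r,\qquad F(t):=t-t^{j-N-1}+\kappa h\,t.$$
Then $\bar E$ is half a weighted sum of squares, with total weights $F(t(r))$. Write $\bar E_a$ for its part on arm $a$, and put $e_a:=e_a^++e_a^-$.

By Lemma 3, $E_{r_0}(\lambda)\ge G(r_0)$. Also $E_r(\lambda)=G_m(r)\le\min\{1,G(r)+\eta\}$ and $\eta\le\kappa h$. Hence
$$\bar E(\lambda)\le\bar G_j:=G^j-G^{j-N-1}+2\kappa h,\qquad\bar E_a(\mu)\le\bar e_{a,j}:=e_a^j-e_a^{j-N-1}+\kappa h\,e_a(R-1).$$
These bounds satisfy
$$\bar G_j+\sum_a\bar e_{a,j}\le2(N+1)h+3\kappa h\le4h/\kappa.\tag{13}$$

Let $\omega_a:=\Omega_{a,m}(F(t(r)))$. Cauchy–Schwarz and the triangle inequality give
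$$|\mu'_{a,m}-\lambda'_{a,m}|\le\omega_a\Big(\sqrt{\bar E_a(\lambda)}+\sqrt{\bar E_a(\mu)}\Big).$$
Since $\lambda'_{k,m}=\lambda'_{l,m}$ and $\lambda'_{i,m}=\hat\mu'_{i,m}(r)$, the integrand of $\Gamma$ is at most
$$2\bar G_j\sum_a\beta_a\omega_a^2+2\big(\omega_k\sqrt{\bar e_{k,j}}+\omega_l\sqrt{\bar e_{l,j}}\big)^2+2\rho\,\omega_i^2\bar e_{i,j}.$$

Let $I_{a,j}:=\int_{\text{cell }j}\beta_a\omega_a^2\,dp$. For a raise of positive duration, $I_{k,j}$ and $I_{l,j}$ are positive, and
$$\big(\omega_k\sqrt{\bar e_{k,j}}+\omega_l\sqrt{\bar e_{l,j}}\big)^2\le(I_{k,j}+I_{l,j})\Big(\frac{\omega_k^2\bar e_{k,j}}{I_{k,j}}+\frac{\omega_l^2\bar e_{l,j}}{I_{l,j}}\Big).$$
So each term $\beta_a\omega_a^2\bar e_{a,j}$, including the outsider's, has coefficient at most $2\max_{a'\ne a}(I_{a,j}+I_{a',j})/I_{a,j}$. Integrating, the contribution of cell $j$ to $\Gamma$ is at most
$$2\bar G_j\sum_aI_{a,j}+2\sum_a\bar e_{a,j}\max_{a'\ne a}(I_{a,j}+I_{a',j}).\tag{14}$$

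**Step 2: bounding $I_{a,j}$.** We claim that there are $\zeta_{a,j}\ge0$ such that
$$I_{a,j}\le\kappa|t_a^j|+\zeta_{a,j},\qquad\sum_{a,j}\zeta_{a,j}\le6\kappa^2S/h.\tag{15}$$

First replace $F(t(r))$ by $F(t)$, where $t$ is the moving allocation. Coordinatewise,
$$0\le\frac1{F(t(r))}-\frac1{F(t)}\le\frac2{(\kappa h)^2}\Big(\frac1{t(r)}-\frac1t\Big).$$
By (12), the total error over all $a$ and $j$ is at most $4\eta S/(\kappa h)^2\le4\kappa^2S/h$.

Since $t_{a,n}\dot t_{a,n}=2\beta_aw_{n,m}^2$, the replaced integral equals $\sum_nJ_{(a,n),j}$, where
$$J_{c,j}:=\int_{t_c^{j-1}}^{t_c^j}\frac{x\,dx}{x-t_c^{j-N-1}+\kappa hx}.$$

Suppose that $j$ is not bad for $c$, and let $U:=t_c^{j-1}-t_c^{j-N-1}$. The interval of integration has length at most $\kappa U+\kappa^3hT_c$. The integrand is at most $\min\{t_c^j/U,\,1/(\kappa h)\}$. Thus $J_{c,j}\le\kappa t_c^j+\kappa^2T_c$, and the terms $\kappa^2T_c$ sum to at most $\kappa^2S/h$.

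Suppose that $j$ is bad for $c$. The integrand is at most $T_c/(x-t_c^{j-1}+\kappa hT_c)$, so
$$J_{c,j}\le T_c\log\Big(1+\frac{\nu_{c,j}}{\kappa h}\Big)\le T_c\sqrt{\frac{\nu_{c,j}}{\kappa h}}.$$
By Cauchy–Schwarz and Lemma 7, these terms sum to at most $\sum_c(T_c/h)\sqrt{\phi_c/\kappa}\le\kappa^2S/h$. This proves (15).

**Step 3: summing over cells.** Insert (15) into (14), and use (11) and (13). We get
$$\Gamma\le2\kappa\sum_j\Big[\Phi(z^j-z^{j-N-1},t^j)+3\kappa hS\Big]+2\cdot\frac{4h}\kappa\cdot\frac{6\kappa^2S}h.$$
The error terms add up to $(6\kappa^2+48\kappa)S\le51\kappa S$. $\square$

### B.5 End of the proof

Integrate Lemma 6, using $z(r)\le z^j$ in cell $j$ and $2(\sigma(t(1))-S_1)\le S_1$. Together with (6), this gives
$$Q\le2\big(S-\sigma(t(R))\big)+S_1+16\eta S+2\sum_j\big[\Phi(z^j,t^j)-\Phi(z^j,t^{j-1})\big]+\Gamma.$$

Let $\bar z^j$ be the average of $z^{j-N},\dots,z^j$. Then
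$$z^j-z^{j-N-1}=(N+1)(\bar z^j-\bar z^{j-1}),\qquad\|z^j-\bar z^{j-1}\|_1\le2(N+1)h\le4\kappa.$$
Replacing $z^j$ by $\bar z^{j-1}$ in the sum therefore costs at most $8\sqrt2\,\kappa S\le12\kappa S$. The function $\Phi$ is linear in $z$ and nondecreasing in both arguments. By Lemma 8, the last two terms in the bound on $Q$ are at most
$$2(1+\kappa)\sum_j\Big[\Phi(\bar z^{j-1},t^j)-\Phi(\bar z^{j-1},t^{j-1})+\Phi(\bar z^j-\bar z^{j-1},t^j)\Big]+63\kappa S.$$

This sum telescopes. It is at most $\Phi(z(R-1),t(R))\le S+\sigma(t(R))$, because $G(R-1)<1$ and $E_{R-1}(\mu)<1$. The terms $\pm2\sigma(t(R))$ cancel. Using $\sigma(t(R))\le\sqrt2S$ and $16\eta\le\kappa$, we obtain
$$Q\le(4+70\kappa)S+S_1.$$

If $S\le\widetilde T$, there is nothing to prove. Otherwise $S_1\le\eta S$, and Lemma 1 gives $S^2-2SS_1\le2\widetilde T(4+70\kappa+\eta)S$. Hence
$$S\le(8+140\kappa+4\eta)\widetilde T\le(8+\varepsilon)\widetilde T.$$
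With (4), this is the stated bound on $\mathrm{Exp}$.

If $1/\eta$ is of order $\log L$, then $\bar R^2=o(L)$, and for each $\varepsilon$ the condition $\eta\le\eta_\varepsilon$ eventually holds. This gives the last claim of the theorem. $\square$

## C Supplementary Lemmas and Proofs

### C.1 Proof of Lemma 2

A centered $1$-sub-Gaussian variable $Y$ satisfies $\mathbb E\exp(cY^2/2)\le(1-c)^{-1/2}$ for $c\in[0,1)$. Apply this to each normalized report of phase $r$, conditionally on the past, with $c=\Lambda/(\Lambda+r^2)$. It shows that
$$\exp\big(\Lambda E_r(\mu)\big)\prod_{r'\le r}\big(1+\Lambda/r'^2\big)^{-KM/2}$$
is a supermartingale. Moreover,
$$\sum_{r\ge1}\log(1+\Lambda/r^2)\le\int_0^\infty\log(1+\Lambda/x^2)\,dx=\pi\sqrt\Lambda.$$
Ville's inequality gives $\mathbb P(\mathcal E^c)\le\exp(-\Lambda+\frac\pi2KM\sqrt\Lambda)\le\delta$.

For (5), write
$$\hat\mu'_{a,m}(r)-\mu'_{a,m}=\sum_{r'\le r}\sum_n\frac{w_{n,m}\,d_{a,n}(r')}{t_{a,n}(r)}\big(\bar X_{a,n}(r')-\mu_{a,n}\big).$$
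The coefficients are nonnegative. Keep only the positive terms, or only the negative terms, and apply Cauchy–Schwarz. $\square$

### C.2 Proof of Lemma 3

We have $E_r(\lambda)=E_r(\hat\mu)+\|\lambda-\hat\mu\|^2$, where $\|x\|^2:=\frac12\sum_{a,n}t_{a,n}(r)x_{a,n}^2$. The polyhedron $\mathcal C:=\{\lambda:\lambda'_{k,m}\ge\lambda'_{a,m}\ \forall a\}$ contains $\hat\mu$.

The squared distance from $\hat\mu$ to the hyperplane $\{\lambda'_{k,m}=\lambda'_{a,m}\}$ is $(\hat\mu'_k-\hat\mu'_a)^2/(\Omega_k^2+\Omega_a^2)$. It is smallest for $a=l$. So every point outside the interior of $\mathcal C$ has energy at least $G_m(r)$. This covers every $\lambda$ with two best arms, and also $\mu$ when $k\ne k_m^\star$.

The projection of $\hat\mu$ on the nearest hyperplane has energy $G_m(r)$ and changes only arms $k$ and $l$. It lies in $\mathcal C$, so both $k$ and $l$ are best arms under it. Monotonicity follows because each $E_r(\lambda)$ is nondecreasing in $r$. $\square$

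### C.3 Proof of Lemma 7

This is a standard energy-increment argument. Let $q:=4N^6$. Draw $c\sim\pi$ and an independent uniform point of $[0,1)$. Let $Y_s$ be $q^s$ times the $\nu_c$-mass of the $q$-adic cell of length $q^{-s}$ that contains the point. Then $(Y_s)_{s\ge0}$ is a nonnegative martingale with mean at most one. Consequently,
$$\sum_{s\ge0}\mathbb E\,\frac{(Y_{s+1}-Y_s)^2}{(1+Y_s)^2(1+Y_{s+1})}=\sum_{s\ge0}\mathbb E\Big[\frac1{1+Y_{s+1}}-\frac1{1+Y_s}\Big]\le1.$$

On the event $A_s:=\{Y_s\le4N^5,\ |Y_{s+1}-Y_s|\ge\kappa^3/2\}$, the ratio on the left is at least $\kappa^{21}/500$. So some $s<s_0:=1000(N+1)N^{26}$ has $\mathbb P(A_s)\le\kappa^5/(2N+2)$. Take $h:=q^{-s-1}$ and $h_0:=q^{-s_0}$.

Call the cell of length $q^{-s}$ that contains a given cell of length $h$ its parent. A bad cell is of at least one of three types.

1. It is among the first $N$ cells of its parent. This has probability $N/q=\kappa^5/4$.
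2. Its parent has density above $4N^5$. By Markov's inequality, this has probability at most $\kappa^5/4$.
3. The event $A_s$ holds on it or on one of its $N$ predecessors. This has probability at most $\kappa^5/2$.

Indeed, if none of these applies, the cell and its $N$ predecessors all have densities within $\kappa^3/2$ of the density of their common parent. The cell is then not bad. $\square$

### C.4 Proof of Theorem 3

Suppose that $\mathcal E$ holds, and consider an agent with at least two active arms in phase $r$. By (5) and Cauchy–Schwarz, the estimated difference between two of these arms has error less than $\sqrt{2\cdot\gamma^{-r}/8}=\gamma^{-r/2}/2$.

So $k_m^\star$ is never removed, and a suboptimal arm that survives phase $r$ has gap less than $\gamma^{-r/2}$. This proves correctness and the bound on the number of rounds.

It also shows that every arm $k$ raised for agent $m$ before phase $r$ satisfies $(\Delta'_{k,m})^2\le\gamma^{1-r}$. For $r=1$ this holds because gaps are at most one. For $k=k_m^\star$ it holds because some suboptimal arm is still active.

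While such a raise is moving, $d|t|/dp=\Omega^2_{k,m}(t)\ge\gamma^{-r}/8$. Hence $Q\le8\gamma|t|$ for the final allocation $t$. Lemma 1 with $t^\circ=0$ gives $|t|\le16\gamma\widetilde T$, and (4) concludes the proof. $\square$
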